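# The Price of Sensitivity Weighting: Penalty Thresholds for Joint Sparsification and Quantization by ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM-based compression methods such as ASQ weight parameters by sensitivity in the projection step, but keep a Euclidean proximal term in the training step. Their convergence conditions do not account for the weights. We ask how large the penalty $\lambda$ must be, relative to the smoothness constant $\beta$, once the weights are included. Consider fixed weights with ratios at most $\kappa$, a fixed symmetric uniform grid with $L$ positive levels, and at most $k$ retained parameters. We prove that the compressed iterate settles in finite time when $\lambda/\beta$ exceeds a $\kappa$-dependent multiple of $\sqrt{\min\{k,L\}}\,\log(2+k/L)$. For N:M sparsity, including 2:4, this order is necessary in the worst case for every fixed $\kappa>1$, even for quadratics. With $b$ bits in dimension $n\ge4^b$, the threshold is therefore of order $2^{b/2}\log n$. For unstructured sparsity with $\kappa>3$ and large $k$ and $L$, the bound is sharp up to the logarithm. Removing the weights, the sparsity, or the clipping of the grid gives a bound independent of both $n$ and $b$.

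## 1 Introduction

Large language models are commonly compressed by pruning parameters and rounding the rest to a low-bit grid. ASQ (Anonymous, 2027) does both within one run of the Alternating Direction Method of Multipliers (ADMM). With a Euclidean projection, its compressed iterate becomes constant whenever $\lambda>5(\beta+\varepsilon)$, where $\varepsilon$ measures the inexactness of the training step. Neither model size nor bit-width appears in this condition.

The best-performing version of ASQ, however, projects in a diagonal Fisher metric while leaving the proximal term Euclidean. Its two primal updates then no longer minimize a common augmented Lagrangian. One might expect equivalence of norms to restore the guarantee, at the cost of a factor depending on the spread $\kappa$ of the weights.

In this work, we test that expectation for fixed weights and a fixed grid. It is correct for pruning alone, and also for pruning combined with rounding to an unbounded lattice: a penalty above $40\kappa^{3/2}(\beta+\varepsilon)$ suffices. It is false for the bounded grids used in quantization. A weight clipped at the end of the grid stays in place while its gradient grows, and pruning it later can undo more progress than it ever made.

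We determine the order of this effect. For a fixed N:M pattern and any fixed $\kappa>1$, the worst-case threshold for $\lambda/(\beta+\varepsilon)$ is
$$\Theta\Big(\sqrt{\min\{k,L\}}\,\log(2+k/L)\Big).$$
Below the threshold, the method can cycle or have no fixed point at all. The logarithmic growth persists for strongly convex quadratics weighted by their own Hessian diagonal.

## 2 Background

Fixed-penalty ADMM is well understood when both updates use the same metric. Themelis & Patrinos (2020) give tight parameter ranges for nonconvex problems, and Huang et al. (2021) treat discrete constraints through fixed points of projected gradient descent. ASQ adds finite-time identification on the sparse–quantized set. In each case, a constant multiple of the smoothness constant is a sufficient penalty for exact updates. Other compression analyses let the penalty grow so that $\sum_t1/\lambda_t<\infty$ (Meng et al., 2024; Lucas et al., 2026).

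Weighted projections bring saliency scores (LeCun et al., 1989) into ADMM. They are used in SAFE+ (Lee et al., 2025), ELSA (Lee et al., 2026) and ASQ. The guarantees in these three papers are phrased through the Euclidean projection, and the weights do not enter their hypotheses.

Mismatched metrics have been studied in other settings. Savanier et al. (2022) analyze proximal gradient steps with unmatched preconditioners for convex problems. Lapucci & Scuppa (2026) allow weighted hard thresholding as a trial step inside a line search, which enforces descent. To our knowledge, no earlier result gives a penalty threshold for the weighted ADMM iteration, which has no such safeguard.

## 3 Method

### 3.1 Problem Formulation

We minimize $f:\mathbb R^n\to\mathbb R$ over $\mathcal C=\mathcal S\cap\mathcal G^n$. The pattern $\mathcal S$ consists of the vectors whose support lies in a given family. The family is closed under taking subsets, and its members have size at most $k\ge1$. *Unstructured* sparsity allows every support of size at most $k$. *N:M sparsity*, with $1\le N<M$, allows $N$ nonzeros in each of $n/M$ blocks of size $M$, so that $k=Nn/M$.

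The *clipped* grid is $\mathcal G_L=\{j/L:j\in\mathbb Z,\ |j|\le L\}$. Symmetric $b$-bit quantization has $L=2^{b-1}-1$. The normalization loses nothing, since replacing $f(x)$ by $f(Rx)/R^2$ rescales the grid and preserves $\beta$, $\varepsilon$ and $\lambda$. We also consider the *unclipped* grids $\Delta\mathbb Z$ and $\mathbb R$. Set
$$\Psi=\sqrt{\min\{k,L\}}\,\log_2(2+k/L)\ \text{ for }\mathcal G_L,\qquad \Psi=0\ \text{ for unclipped grids}.$$

### 3.2 Sensitivity-Weighted ADMM

Fix $F=\operatorname{diag}(F_1,\dots,F_n)$ with $1\le F_i\le\kappa$. Write $\|x\|_F^2=x^\top Fx$ and $\Pi_F(v)=\operatorname{argmin}_{z\in\mathcal C}\|z-v\|_F$. From any $z^0\in\mathcal C$ and $u^0\in\mathbb R^n$, the iteration is
$$\begin{aligned}x^{t+1}&\approx\operatorname*{argmin}_x\ \phi_t(x),\qquad \phi_t(x)=f(x)+\tfrac\lambda2\|x-z^t+u^t\|^2,\\ z^{t+1}&\in\Pi_F(x^{t+1}+u^t),\\ u^{t+1}&=u^t+x^{t+1}-z^{t+1}.\end{aligned}\tag{1}$$
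This is the weighted iteration of ASQ with its weights and a common quantization scale held fixed.

As observed there, retaining coordinate $i$ lowers the squared projection error by the *gain* $F_iG(v_i)$, where $G(v)=\max_{g\in\mathcal G_L\setminus\{0\}}(2vg-g^2)$. For unstructured and N:M sparsity, the projection therefore keeps the largest positive gains within each budget and rounds those coordinates. The function $G$ increases with $|v|$, is at most $v^2$, and is positive exactly when $|v|>1/(2L)$. Moreover,
$$G(v)=2|v|-1\ \ (|v|\ge1),\qquad G(v)\ge v^2-\tfrac1{4L^2}\ \ (\tfrac1L\le|v|\le1).\tag{2}$$

### 3.3 Convergence Analysis

**Assumption 3.1 (Smoothness).** *The gradient $\nabla f$ is $\beta$-Lipschitz, and $f$ is bounded below on $\mathcal C$.*

**Assumption 3.2 (Inexact $x$-update).** *For all $t$, $\|\nabla\phi_t(x^{t+1})\|\le\varepsilon\|x^{t+1}-z^t\|$.*

On a clipped grid the lower bound is automatic, so these are the assumptions of ASQ. A run is *exact* if $\varepsilon=0$.

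**Definition 3.1.** A point $z$ is *stationary* if $z\in\Pi_F(z-\lambda^{-1}\nabla f(z))$.

**Theorem 3.1 (Convergence with weights).** *Suppose Assumptions 3.1 and 3.2 hold and*
$$\lambda>\big(40\kappa^{3/2}+108(\kappa-1)\Psi\big)(\beta+\varepsilon).\tag{3}$$
*Then every run of (1) has the following properties.*

1. ***Square summability:*** $\sum_t\big(\|z^{t+1}-z^t\|^2+\|x^{t+1}-z^t\|^2\big)<\infty$.
2. ***Stationarity:*** *every limit point of $(z^t)$ is stationary.*
3. ***Finite-time identification:*** *if $\mathcal G\ne\mathbb R$, then $z^t$ is eventually equal to a stationary point $\bar z$, and $x^t\to\bar z$.*

*Proof sketch.* Call $x^{t+1}+u^t-z^t$ the *force*. Let the *work* $W_i$ be the sum over time of force times displacement in coordinate $i$. If the run does not settle, the projection makes $\sum_iF_iW_i$ large, while smoothness keeps $\sum_iW_i$ small. Some coordinates must therefore do substantial negative work. Pairing each pruning event with the climb that preceded it rules this out, except when the pruned value was clipped. A dyadic argument bounds the clipped events in terms of $\Psi$. Appendix A gives the proof.

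## 4 Counterexamples

We now show that the growth in (3) is real (Section 4.1), describe its mechanism (Section 4.2), and identify which ingredients cause it (Section 4.3). The grid is $\mathcal G_L$ unless stated otherwise.

**Threshold.** Let $\Lambda$ be the infimum of all $\rho$ for which $\lambda>\rho(\beta+\varepsilon)$ guarantees that $z^t$ is eventually equal to a stationary point. The guarantee must cover all weights in $[1,\kappa]$ and all objectives and runs satisfying Assumptions 3.1 and 3.2.

### 4.1 Main Results

**Theorem 4.1 (Sharp order for N:M sparsity).** *Fix $\kappa>1$ and $1\le N<M$. There is $c_0=c_0(\kappa,N,M)>0$ such that, for all $L\ge1$ and all multiples $n\ge2M$ of $M$,*
$$c_0\Psi\le\Lambda\le148\kappa^{3/2}\Psi.$$
*The lower bound holds even for exact runs on quadratics. In particular, $\Lambda=\Theta(\sqrt L\log n)$ when $n\ge L^2$.*

The lower bound combines the first two of the following constructions. All three use N:M sparsity and weights in $\{1,\kappa\}$. We write $\bar\kappa=(\kappa+1)/(\kappa-1)$.

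**Proposition 4.1 (No stationary point).** *Let $s=\min\{L,n/M-1\}\ge1$. There is a quadratic instance with $\lambda/\beta\ge\sqrt{s/M}/(4\bar\kappa)$ that has no stationary point.*

**Proposition 4.2 (Cycles).** *Let $m=\lfloor n/(M(L+1))\rfloor$. There is $m_0(\kappa)\ge3$ such that, if $m\ge m_0$, some quadratic instance with $\lambda/\beta\ge\sqrt L\,\ln m/(8\bar\kappa)$ has an exact run in which $z^t$ is periodic and nonconstant. Every projection in this run is unique.*

**Proposition 4.3 (Hessian weights).** *For every $L\ge1$ and all $n/M$ sufficiently large in terms of $\kappa$, such a run also exists for a strongly convex quadratic with $\lambda/\beta\ge\ln(n/M)/(6\kappa\bar\kappa)$. Its Hessian has condition number at most $3\kappa$ and diagonal proportional to $F$.*

The square-root growth also occurs on the unstructured set covered by the convergence theorem of ASQ.

**Theorem 4.2 (Unstructured sparsity).** *Fix $\kappa>3$. There is $c_0=c_0(\kappa)>0$ such that $\Lambda\ge c_0\sqrt{\min\{k,L\}}$ whenever $n>k$ and $\min\{k,L\}$ is sufficiently large in terms of $\kappa$.*

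### 4.2 Dynamics of the Counterexamples

Two clipped coordinates of unequal weight that compete for one slot form a *switch*. The weights can make the switch flip in a direction that raises $f$. We couple it to $L$ coordinates that slide across the grid one level at a time. A crossing changes $f$ by only $O(\lambda)$, yet it covers a distance of order $\sqrt L$. A coupling of strength about $\lambda/\sqrt L$ is then enough to flip the switch back.

For the logarithm, we place $m$ switches on a ring and couple them by a discrete Hilbert transform. This operator has bounded norm, but its response at a jump is of order $\log m$, so a front can travel around the ring forever. The logarithmic response is classical (Zygmund, 1959). Rotation-symmetric cycles were used as counterexamples for momentum methods by Goujaud et al. (2023). Appendix B contains the proofs.

### 4.3 Ablation Study

Weighting, sparsity and clipping are all needed for an unbounded threshold.

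| Weighting | N:M sparsity | Grid | Threshold for $\lambda/(\beta+\varepsilon)$ |
|---|---|---|---|
| no | yes | clipped | at most an absolute constant |
| yes | no | clipped | at most an absolute constant |
| yes | yes | unclipped | at most $40\kappa^{3/2}$ |
| yes | yes | clipped | $\Theta(\Psi)$ for fixed $\kappa>1$ |

The first three rows follow from Theorem 3.1, with convergence on $\mathbb R$ meaning its parts 1 and 2. In the second row the projection is separable, so the weights have no effect.

## 5 Discussion

**Matching the metrics.** The growth disappears if the proximal term in (1) is also weighted by $F$. The substitution $x\mapsto F^{1/2}x$ then gives Euclidean ADMM on a finite set with a $\beta$-smooth objective. The convergence proof of ASQ uses only finiteness of the set, so $\lambda>5\beta$ suffices for exact runs.

**Scope and open cases.** These are worst-case results for fixed weights and one fixed scale. They do not cover running Fisher estimates or adaptive group-wise scales, and they do not show that cycles occur in language models. The constants are not optimized, and the ring constructions need very large $n$. We have not determined the optimal dependence on $\kappa$. For unstructured sparsity, we leave open whether the logarithm is needed, and whether the threshold is bounded when $1<\kappa\le3$.

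## 6 Conclusion

We have given a convergence guarantee for ADMM with a fixed sensitivity-weighted projection and determined the order of its penalty threshold under N:M sparsity. For pruning alone, the weights cost a factor depending only on their spread. Combined with a clipped grid, they make the worst-case N:M threshold grow with both precision and dimension.

# Appendix

## A Proof of Theorem 3.1

Let $h=-\nabla f/\lambda$ and $\gamma=(\beta+\varepsilon)/\lambda<1/40$. Write
$$\delta^t=z^{t+1}-z^t,\qquad d^t=x^{t+1}-z^t,\qquad c^t=x^{t+1}+u^t-z^t,\qquad r^t=c^t-h(z^t).$$
Thus $z^{t+1}\in\Pi_F(z^t+c^t)$. For a horizon $T$, put
$$D=\sum_{t<T}\|\delta^t\|^2,\quad X=\sum_{t<T}\|d^t\|^2,\quad E=\sum_{1\le t<T}\|c^t-c^{t-1}\|^2,\quad W_i=\sum_{t<T}c_i^t\delta_i^t.$$
The symbol $O(1)$ denotes quantities bounded independently of $T$.

**Step 1: The force varies slowly.** This reduction follows the analysis of ASQ. Since $\nabla\phi_t(x^{t+1})=\nabla f(x^{t+1})+\lambda c^t$, the assumptions give $\|r^t\|\le\gamma\|d^t\|$. For $t\ge1$ we have $u^t=c^{t-1}-\delta^{t-1}$, and hence
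$$d^t=\delta^{t-1}+c^t-c^{t-1},\qquad \|c^t-c^{t-1}\|\le\gamma\big(\|\delta^{t-1}\|+\|d^t\|+\|d^{t-1}\|\big).\tag{4}$$
By Minkowski's inequality,
$$\sqrt E\le\gamma(\sqrt D+2\sqrt X),\qquad(1-2\gamma)\sqrt X\le\|d^0\|+(1+\gamma)\sqrt D.\tag{5}$$
Suppose for contradiction that $D\to\infty$. For large $T$ we then have $\sqrt X\le\frac32\sqrt D$, so
$$\Big(\sum_{t<T}\|r^t\|^2\Big)^{1/2}\le\tfrac32\gamma\sqrt D,\qquad\sqrt E\le4\gamma\sqrt D.\tag{6}$$

**Step 2: Some work must be negative.** Comparing $z^{t+1}$ with the feasible point $z^t$ gives $\langle Fc^t,\delta^t\rangle\ge\frac12\|\delta^t\|_F^2$. Therefore $\sum_iF_iW_i\ge D/2$. The descent lemma gives
$$\langle h(z^t),\delta^t\rangle\le\frac{f(z^t)-f(z^{t+1})}\lambda+\frac\gamma2\|\delta^t\|^2.$$
With (6), this yields $\sum_iW_i\le2\gamma D+O(1)$. Let $P=\kappa I-F$, whose diagonal entries $P_i$ lie in $[0,\kappa-1]$. Combining the two bounds,
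$$-\sum_iP_iW_i\ge\big(\tfrac12-2\kappa\gamma\big)D-O(1).\tag{7}$$

**Step 3: Each climb nearly pays for its removal.** Fix a coordinate and drop its index. Let $\Delta$ be the grid spacing, with $\Delta=0$ for $\mathbb R$. Call step $t$ a *removal* if $z^t\ne0=z^{t+1}$.

Whenever $z^{t+1}\neq0$, it is a nearest grid point to $z^t+c^t$, because changing a nonzero entry preserves feasibility. Consequently:

- (a) Every step other than a removal has $c^t\delta^t\ge\frac12(\delta^t)^2\ge0$. If also $\delta^t>0$, then $c^t\ge\Delta/2$.
- (b) If $z^{t+1}$ is nonzero and is not the largest grid point, then $c^t\le\delta^t+\Delta/2$.

The first removals of the $n$ coordinates contribute $O(1)$ in total. Consider any later removal $e$, at time $t_1<T$, and let $a=z^{t_1}$. By symmetry assume $a>0$. Let $t_0<t_1$ be the last time with $z^{t_0}\le0$. For a given coordinate, the intervals $[t_0,t_1]$ of distinct removals are disjoint.

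Call $e$ *clipped* if $a$ is the largest grid point. In that case let $t_*$ be the last time before $t_1$ with $z^{t_*}<a$. Otherwise let $t_*=t_1$.

Let $\underline c$ be the least force among the upward steps in $[t_0,t_1)$. These steps lie in $[t_0,t_*]$ and have total length at least $a$. By (a), $\underline c\ge\Delta/2$ and
$$\sum_{t=t_0}^{t_1}c^t\delta^t\ge a(\underline c-c^{t_1}).\tag{8}$$

Let $\tau=\lfloor4\kappa\rfloor$. We claim that some $t\in[t_0,t_*]$ satisfies $t_*-t\le\tau$ and $c^t\le\underline c+a/\tau$.

If $t_*-t_0\le\tau$, take a step attaining $\underline c$. Otherwise $z^{t_*-\tau}>0$ and $z^{t_*}\le a$, so some $t\in[t_*-\tau,t_*)$ has $\delta^t\le a/\tau$. Take the last such $t$. The later steps before $t_*$ are upward, so $0<z^{t+1}\le z^{t_*}$. Since $z^{t_*}$ is not the largest grid point, (b) proves the claim.

Put $E_e=\sum_{t_0<t\le t_*}(c^t-c^{t-1})^2$. The claim and Cauchy–Schwarz give $c^{t_*}\le\underline c+a/\tau+\sqrt{\tau E_e}$. For either sign of $a$, (8) thus gives
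$$-\sum_{t=t_0}^{t_1}c^t\delta^t\le\frac{a^2}\tau+|a|\sqrt{\tau E_e}+a(c^{t_1}-c^{t_*}).$$
Summed over all coordinates, $\sum_ea^2\le D$ and $\sum_eE_e\le E$. Apart from first removals, the steps outside these intervals have nonnegative work. Using (6),
$$-\sum_iP_iW_i\le(\kappa-1)\Big(\frac1\tau+4\gamma\sqrt\tau\Big)D+\Sigma+O(1),\qquad\Sigma=\sum_{e\text{ clipped}}P_i\,a\,(c_i^{t_1}-c_i^{t_*}).\tag{9}$$
On an unclipped grid, $\Sigma=0$.

**Step 4: The clipped removals.** Let the grid be $\mathcal G_L$. We coarsen $\Sigma$ dyadically, adapting the argument of Young (1936) for Stieltjes sums to its critical exponent.

A clipped removal in coordinate $i$ has $a=\pm1$. It defines two *events*: the vector $-a\mathbf e_i$ at time $t_*$, and the vector $a\mathbf e_i$ at time $t_1$. List all events in time order as $(s_j,g_j)$, $1\le j\le J$. Then
$$J\le2D,\qquad\sum_jg_j=0,\qquad\Sigma=\sum_j\langle Pc^{s_j},g_j\rangle.$$
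All partial sums of the $g_j$ lie in $\{0,\pm1\}^n$. Hence the sum $g(B)$ over a set $B$ of consecutive events satisfies $\|g(B)\|^2\le2\|g(B)\|_1\le2|B|$.

For $\ell\ge0$, cut the list into segments of $2^\ell$ events, the last possibly shorter. Let $z_B$ be the iterate at the time of the first event of $B$, and define
$$\Sigma_\ell=\sum_B\langle Ph(z_B),g(B)\rangle.$$
This is zero once $2^\ell\ge J$. Distinct events have distinct coordinate–time pairs, so (6) gives $|\Sigma-\Sigma_0|\le3(\kappa-1)\gamma D$.

Passing from level $\ell$ to level $\ell+1$ merges at most $2D\,2^{-\ell}$ pairs $(B,B')$ of consecutive segments, and
$$\Sigma_\ell-\Sigma_{\ell+1}=\sum_{(B,B')}\big\langle P\big(h(z_{B'})-h(z_B)\big),g(B')\big\rangle.$$
On $\mathcal C$ we have $\|z-z'\|\le2\sqrt k$ and $\|z-z'\|^2\le2\|z-z'\|_1$. Also $\|\delta^t\|_1\le L\|\delta^t\|^2$. The time intervals from $z_B$ to $z_{B'}$ do not overlap, so $\sum\|z_{B'}-z_B\|^2\le2LD$. Therefore
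$$\sum_{(B,B')}\|z_{B'}-z_B\|\le\min\big\{2D\sqrt{L2^{-\ell}},\ 4D\sqrt k\,2^{-\ell}\big\}.$$
Since $h$ is $\gamma$-Lipschitz and $\|g(B')\|\le2^{(\ell+1)/2}$,
$$|\Sigma_\ell-\Sigma_{\ell+1}|\le6(\kappa-1)\gamma D\min\big\{\sqrt L,\sqrt{k2^{-\ell}}\big\}.$$
Over $\ell\ge0$, the minima sum to at most $3.5\sqrt k$ if $k\le L$, and to at most $\sqrt L(\log_2(k/L)+4.5)$ otherwise. Both bounds are at most $4\Psi$. As $\Psi\ge1$,
$$|\Sigma|\le27(\kappa-1)\gamma\Psi D.\tag{10}$$

**Step 5: Conclusion.** Combine (7), (9) and (10), divide by $D$, and let $T\to\infty$. Since $(\kappa-1)/\tau\le\frac14$ and $\sqrt\tau\le2\sqrt\kappa$, we obtain
$$\tfrac14\le\gamma\big(10\kappa^{3/2}+27(\kappa-1)\Psi\big).$$
This contradicts (3). Thus $D$ is bounded, and (5) bounds $X$, which proves part 1.

It follows that $\delta^t\to0$ and $r^t\to0$. Since $\Pi_F$ has a closed graph, taking subsequential limits in $z^{t+1}\in\Pi_F(z^t+h(z^t)+r^t)$ proves part 2. On a discrete grid, every nonzero $\delta^t$ has norm at least $\Delta>0$, so parts 1 and 2 give part 3. ∎

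## B Proofs of the Lower Bounds

Throughout, $\lambda=1$ and runs are exact. We specify $U=-f$, so that $h=\nabla U$ and $c^t=h(x^{t+1})$. Weights equal 1 unless stated otherwise. Coordinates given no role are *idle*, and they start at zero in the runs we construct.

### B.1 Switches

A *switch* is an N:M block containing a coordinate $y^+$ of weight 1, a coordinate $y^-$ of weight $\kappa$, and $N-1$ *anchors*. For each switch, $U$ includes the linear terms
$$\Gamma(\kappa y^++y^-)+\Gamma^2\cdot(\text{sum of its anchors}).$$
We omit these terms from the formulas in B.2–B.4. They do not affect $\beta$.

Take $\Gamma$ large after the rest of $U$ is fixed. Consider the projection of $z+c$, where $z\in\mathcal C$ and $c=h(x)+\rho$ with $\|x\|_\infty\le3$ and $\|\rho\|\le1$. The anchors have the largest gains in the block, followed by $y^+$ and $y^-$ in some order. The projection therefore sets the anchors and exactly one of $y^\pm$ to 1, and the rest of the block to 0. We call $q=y^+-y^-\in\{\pm1\}$ the *state*.

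By (2), the gains of $y^+$ and $y^-$ in state $q$ are $2c^++q$ and $\kappa(2c^--q)$. Barring a tie, the next state is
$$\operatorname{sign}(q+\omega),\qquad\omega=\frac{2(c^+-\kappa c^-)}{\kappa+1}.\tag{11}$$
The linear terms cancel in $\omega$, and the perturbation $\rho$ changes $\omega$ by at most $2\|\rho\|$.

For $0<\chi\le1$, define the affine function
$$Q=y^+-y^-+(1+\chi)\bar\kappa\,(y^++y^--1).$$
It equals $q$ on both states, and $\|\nabla Q\|\le4\bar\kappa$. If $g$ depends only on coordinates outside the block, a term $gQ$ in $U$ contributes $-2\chi g$ to $\omega$.

### B.2 Proof of Proposition 4.1

Use one switch with $\chi=1$, and $s$ further blocks. Let $p$ be $1/s$ times the sum of the $sM$ coordinates of these blocks, and set $U=pQ$. Then $\beta\le4\bar\kappa\sqrt{M/s}$.

At a stationary point, the switch is in some state $q$. Each of the $sM$ coordinates then has force $q/s$, whose magnitude is at least the grid spacing. Every nonzero one must therefore equal $q$. Every zero one has positive gain, so each block has exactly $N$ nonzeros. Hence $p=Nq$ and $q+\omega=(1-2N)q$. By (11) the switch flips, a contradiction. ∎

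### B.3 Proof of Proposition 4.2 and Theorem 4.1

The following lemma lets us verify a cycle without solving for $x^t$.

**Lemma B.1.** *Let $U$ be quadratic with Hessian $A$, where $\|A\|\le\beta\le\frac14$. Let $(z^t)_{t\in\mathbb Z}\subset\mathcal C$ have steps of norm at most $\sqrt2$, and put $\hat z^t=2z^t-z^{t-1}$. Suppose that, for all $t$,*
$$\Pi_F\big(z^t+h(\hat z^t)+\rho\big)=\{z^{t+1}\}\quad\text{whenever }\|\rho\|\le10\beta^2.$$
*Then some exact run produces $(z^t)_{t\ge0}$.*

*Proof.* Set $c^{-1}=h(\hat z^{-1})$ and $u^0=z^{-1}+c^{-1}-z^0$. Suppose the run agrees with the sequence up to time $t$. By (4), $x^{t+1}=\hat z^t+c^t-c^{t-1}$. Hence $\rho^t=c^t-h(\hat z^t)$ satisfies
$$\rho^t=A(\rho^t-\rho^{t-1})+A^2(\hat z^t-\hat z^{t-1}).$$
Since $\|\hat z^t-\hat z^{t-1}\|\le5$, we get $\|\rho^t\|\le\frac13\|\rho^{t-1}\|+\frac{20}3\beta^2$. As $\rho^{-1}=0$, induction gives $\|\rho^t\|\le10\beta^2$, so the agreement extends to time $t+1$. ∎

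**Step 1: The ring.** On $\mathbb R^m$ with $m\ge3$, let $V$ be the signed shift given by $V\mathbf e_j=\mathbf e_{j+1}$ for $j<m$ and $V\mathbf e_m=-\mathbf e_1$. Define
$$H=\sum_{r=1}^{m-1}\frac{V^r-V^{-r}}r,\qquad\sigma=(1,-1,\dots,-1),\qquad\eta=2\mathcal H_{m-1}\ge2\ln m,$$
where $\mathcal H_j$ is the $j$th harmonic number. Then $V(-\mathbf 1)=\sigma$ and $V\sigma=\sigma+2\mathbf e_2$.

The matrix $H$ is antisymmetric and commutes with the orthogonal matrix $V$. All partial sums of $\sum_{r\ge1}\sin(r\vartheta)/r$ are less than 2 in absolute value (Gronwall, 1912), so $\|H\|\le4$.

Extend vectors by $\sigma_{j+m}=-\sigma_j$, so that $(V^r\sigma)_j=\sigma_{j-r}$. Summing over $r$ gives $(H\sigma)_j=2(\mathcal H_{m+1-j}-\mathcal H_{j-2})$ for $2\le j\le m+1$. Also $H_{j1}=\frac1{j-1}+\frac1{m+1-j}$ for $2\le j\le m$. For indices in $\{1,\dots,m\}$, it follows that
$$(H\sigma)_1=(H\sigma)_2=\eta,\qquad(H\sigma)_j\le\eta-2\ \ (j\ge3),\qquad0\le H_{j1}\le\tfrac32,\qquad H_{21}\ge1.\tag{12}$$

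**Step 2: The objective.** Take $m$ switches and $m$ groups of $L$ *sliders*. Each slider has its own block, whose other coordinates are idle, so the projection simply rounds it. This uses $m(L+1)\le n/M$ blocks. Let $p_j$ be the mean of group $j$.

Assume $\eta\ge8$. Put $\xi=\eta+4+\frac1{2L}\le2\eta$ and $\chi=\eta/\xi$. With $Q=(Q_1,\dots,Q_m)$, set
$$U=\frac1{2\eta}\,p^\top(H+4I)Q.$$
We may take $\beta=16\bar\kappa/(\eta\sqrt L)$.

Let $(\hat q,\hat p)$ be the values of $(Q,p)$ at $\hat z^t$. The force $h(\hat z^t)$ acts as follows.

- A slider in group $j$ has force $\varphi_j/(2\eta L)$, where $\varphi=(H+4I)\hat q$. If $\eta<\varphi_j<3\eta$, it rises by one level, unless it is already at 1. If it is at $-1$ and $\varphi_j<\eta$, it stays there.
- Switch $j$ has $\omega_j=\psi_j/\xi$, where $\psi=(H-4I)\hat p$.

**Step 3: The cycle.** The sliders in a group always share one value. Stage 0 consists of the states
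$$q=\sigma,\qquad p=-\mathbf 1+\tfrac\ell L\mathbf e_1,\qquad\ell=0,\dots,2L.$$
Stage $i\in\mathbb Z$ is obtained by applying $V^i$ to both $q$ and $p$. Thus group 1 climbs from $-1$ to $1$, then switch 2 flips, and stage 1 begins. The sequence is periodic because $V^{2m}=I$, and its steps have norm at most $\sqrt2$. The update rules are odd and commute with $V$, so it suffices to check stage 0.

At $\ell=0$ we have $\hat q=\sigma+2\mathbf e_1$, and at all other $\ell$ we have $\hat q=\sigma$. By (12),
$$\varphi_1\in\{\eta+4,\eta+12\},\qquad\varphi_j\le\eta-1\quad(j\ge2).$$
The sliders therefore move as prescribed, with a force margin of at least $1/(2\eta L)$.

Next, $\hat p=\sigma+\zeta\mathbf e_1$, where $\zeta\le0$ for $\ell<2L$ and $\zeta=1/L$ for $\ell=2L$. By (12),
$$\psi_1\ge\eta-8\ge0,\qquad\psi_2=\eta+4+\zeta H_{21},\qquad\psi_j\le\eta+\tfrac72\quad(j\ge3).$$
Hence only switch 2 flips, and it does so exactly at $\ell=2L$. In every case $|q_j+\omega_j|\ge1/(2L\xi)$.

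All these decisions survive perturbations with $\|\rho\|<1/(8\eta L)$. For $m\ge m_0(\kappa)$ we have $\beta\le\frac14$ and
$$10\beta^2=\frac{2560\bar\kappa^2}{\eta^2L}<\frac1{8\eta L}.$$
Lemma B.1 now proves Proposition 4.2.

**Step 4: Theorem 4.1.** The upper bound follows from Theorem 3.1 and $\Psi\ge1$. For the lower bound, the definition of $m$ gives $k/L<2N(m+1)$. If $m\ge m_0$, then $\Psi=O(\sqrt L\ln m)$, and Proposition 4.2 applies. If $m<m_0$, then $\Psi=O(\sqrt{\min\{k,L\}})$, and Proposition 4.1 applies with $s\ge\min\{k,L\}/(2N)$. The implied constants depend only on $\kappa$ and $N$. ∎

### B.4 Proof of Proposition 4.3

Use $m=n/M$ switches, with $V$, $H$, $\sigma$ and $\eta$ as above. Let $\tilde x$ be obtained from $x$ by subtracting $\frac12$ from every coordinate $y_j^\pm$. Set
$$U=\theta\,(\tilde y^+)^\top H\tilde y^--4\theta\|\tilde x\|_F^2,\qquad\frac1\theta=\frac{\eta+3/2}{\bar\kappa}+K,\qquad K=\frac{8(1+\kappa^2)}{1+\kappa}.$$
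The Hessian of $f$ has diagonal $8\theta F$ and spectrum in $[4\theta,12\kappa\theta]$. We take $\beta=12\kappa\theta$, so that $1/\beta\ge\ln m/(6\kappa\bar\kappa)$.

Consider the sequence $q^t=V^t\sigma$. At $\hat z^t$ we have $\tilde y^\pm=\pm\hat q/2$, and (11) gives
$$\omega=\theta\big(H\hat q/\bar\kappa-K\hat q\big).$$
By symmetry it suffices to check $t=0$, where $\hat q=\sigma+2\mathbf e_1$. For large $m$, (12) gives
$$\omega_1=\theta(\eta/\bar\kappa-3K)\ge0,\qquad\omega_2\ge1+\frac\theta{2\bar\kappa},\qquad\omega_j\le1-\frac\theta{2\bar\kappa}\quad(j\ge3).$$
Exactly switch 2 flips, and this survives perturbations with $\|\rho\|<\theta/(4\bar\kappa)$. Since $10\beta^2=O(\theta^2)$ and $\theta\to0$ as $m\to\infty$, Lemma B.1 applies. ∎

### B.5 Proof of Theorem 4.2

**Step 1: The objective.** Since $\kappa>3$, we can fix $\nu\in(0,\frac18)$ and then $K>0$ such that
$$\kappa(1-3\nu)^2>3+3\nu,\qquad16\kappa/(\nu K)^4<\nu^2/5.\tag{13}$$
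Let $s=\min\{k-1,\lfloor L/2\rfloor\}$. We take $s$ large, and asymptotic notation refers to $s\to\infty$.

Use sliders $w_1,\dots,w_s$, two coordinates $y$ and $y'$, and $k-1-s$ anchors. Among these $k+1$ coordinates, $y$ has weight 1 and the others have weight $\kappa$. Put $p=\frac1{\nu s}\sum_l(w_l-1+\nu)$ and
$$U=\nu y+p\big(y+(1-\nu)y'-1+\tfrac\nu2\big)-\frac K{2\sqrt s}\Big(y'^2+\sum_l(1-\nu-w_l)_+^2\Big)+(\text{sum of anchors}).$$
We may take $\beta=(\sqrt2/\nu+K)/\sqrt s$. With $g=\big(y+(1-\nu)y'-1+\nu/2\big)/(\nu s)$, the forces are
$$h_y=\nu+p,\qquad h_{y'}=(1-\nu)p-\frac{Ky'}{\sqrt s},\qquad h_{w_l}=g+\frac K{\sqrt s}(1-\nu-w_l)_+.$$
Let $\mathcal R\subset\mathcal C$ be the set on which the sliders lie in $[1-2\nu,1]$, the anchors equal 1, and the idle coordinates vanish.

**Step 2: A run that stays in $\mathcal R$.** Start from $z^0\in\mathcal R$ and $u^0=h(z^0)$, so that $d^0=0$. Let $R=4K+6$. We show by induction that
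$$z^t\in\mathcal R,\qquad\|d^t\|\le R,\qquad|d^t_{w_l}|\le\nu/4\ \text{ for all }l.$$

Under these hypotheses, at $x^{t+1}$ we have $|p|\le1+o(1)$, $g=O(1/s)$ and $|h_{w_l}|\le K/\sqrt s$. By (2), the gain of $y$ is at most $3+2\nu+o(1)$. Every slider and anchor has gain at least $\kappa(1-3\nu)^2$, which is larger by (13). Only the $k+1$ non-idle coordinates can have positive gain, so all sliders and anchors are retained.

Each slider moves by at most $2K/\sqrt s\le\nu/2$. A slider below $1-3\nu/2$ has force at least $K\nu/(4\sqrt s)-O(1/s)>0$, so it does not decrease. Hence $z^{t+1}\in\mathcal R$ and $\|\delta^t\|\le2K+3=R/2$.

For $\beta\le\frac15$, (4) now gives $\|d^{t+1}\|\le R$. It also gives $|d^{t+1}_{w_l}|\le2K/\sqrt s+3\beta R\le\nu/4$, which closes the induction.

**Step 3: $\mathcal R$ contains no stationary point.** Suppose it contains one. The sliders and anchors occupy $k-1$ slots, so at most one of $y$ and $y'$ is nonzero. Thus $g\ge-2/(\nu s)$.

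Half the grid spacing is at most $1/(4s)$. Stationarity therefore gives $h_{w_l}\ge-1/(4s)$, and also $h_{w_l}\le1/(4s)$ unless $w_l=1$. The second bound implies $(1-\nu-w_l)_+\le3/(\nu K\sqrt s)$, so
$$p\ge-\frac3{\nu^2K\sqrt s}.\tag{14}$$
Hence $h_y\ge\nu/2>1/L$, which forces $y\in\{0,1\}$.

If $y=1$, then $y'=0$ and $g=1/(2s)$. All sliders then equal 1, and $p=1$. The retained coordinate $y$ has gain $3+2\nu$, while the discarded coordinate $y'$ has gain $\kappa G(1-\nu)\ge\kappa(1-3\nu)^2$. By (13), this contradicts optimality of the projection.

If $y=0$, then $g\le-1/(2s)$. Every slider then lies below $1-\nu$, so $p<0$. Either $y'=0$ or $\operatorname{sign}(y')h_{y'}\ge-1/(4s)$. With (14), both cases give $|y'|\le3/(\nu K)^2+o(1)$, and hence $|y'+h_{y'}|\le4/(\nu K)^2$. By (13), the gain of $y'$ is below $\nu^2/5$. The gain of $y$ is at least $G(\nu/2)>\nu^2/5$, so the projection retains $y$. This is again a contradiction.

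The run from Step 2 therefore never reaches a stationary point. Hence $\Lambda\ge1/\beta\ge c_0\sqrt{\min\{k,L\}}$. ∎
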